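# Pooling many point sets: the latent dimension needed to approximate Wasserstein medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Wang showed that a neural network can approximate the Wasserstein distance with a size independent of the number of input points. Their architecture also handles symmetric functions of $m$ point sets, such as the cost of the 1-median, but its latent dimension then grows linearly with $m$. We ask what it costs to remove this second dependence.

We first show that, in any compact path-connected metric space, the latent dimension needed for the 1-median must grow linearly with $m$ until it reaches the *approximate rank* of the metric, which then suffices for all $m$. We then estimate this rank for point sets in $[0,1]^d$ at additive error $\epsilon$. For the $p$-Wasserstein distance with $d\ge2$ it is $\exp(\epsilon^{-\Theta(d)})$, which is doubly exponential in the dimension. On the line it is polynomial for $p\le2$ and $\exp(\epsilon^{-(p-2)/(2p+2)+o(1)})$ for $p>2$. For the Hausdorff distance it is $\exp(\epsilon^{-d/2+o(1)})$.

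## 1 Introduction

Many geometric problems take a collection of point sets as input. Chen and Wang (2023) model such problems by *symmetric and factor-wise group invariant* (SFGI) functions, which they approximate in the form
$$\rho\Big(\sum_{i=1}^m\phi(A_i)\Big),\qquad \phi(A_i)\in\mathbb R^t .$$
For weighted point sets in $[0,1]^d$, they compute $\phi$ from a sketch of dimension $a=O(\epsilon^{-d})$, so the number of points in each $A_i$ plays no role. The number of point sets still does: their Lemma 3.3 takes $t=2am+1$.

This is harmless for their first motivating example, the Wasserstein distance, where $m=2$. Their second example is the 1-median of a collection, where $m$ may be the size of a whole dataset. It is natural to ask whether the outer sum can be made independent of its number of terms as cheaply as the inner one.

**Definition 1.1 (Latent dimension of the median).** For a compact metric space $(\mathcal X,d_{\mathcal X})$, let
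$$\mathrm{Med}(A_1,\dots,A_m)=\min_{B\in\mathcal X}\frac1m\sum_{i=1}^m d_{\mathcal X}(A_i,B).$$
Let $t(m,\epsilon)$ be the least $t$ for which there are continuous $\phi:\mathcal X\to\mathbb R^t$ and $\rho:\mathbb R^t\to\mathbb R$ with $|\mathrm{Med}-\rho(\sum_i\phi(A_i))|\le\epsilon$ on $\mathcal X^m$.

One can always take $\phi$ to be a smoothed one-hot encoding of entire point sets. This uses $\exp(\epsilon^{-d+o(1)})$ coordinates for every $m$. We show that for $d\ge2$ it is optimal up to a constant factor in the exponent of $\epsilon$.

**Contributions.** Let $R(\epsilon)$ be the least dimension in which inner products of two embeddings approximate $d_{\mathcal X}$ within $\epsilon$. In Section 3.1 we prove that every compact path-connected space of diameter $\Delta>0$ satisfies
$$\min\Big\{R(6\epsilon),\frac{\epsilon m}{3\Delta}\Big\}-2\ \le\ t(m,\epsilon)\ \le\ R(\epsilon/3).$$
In Sections 3.2 and 3.3 and Appendix A we obtain the following estimates, where $\alpha_d=\max\{\frac12,\frac{d-12}{18}\}\ge\frac d{42}$.

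| Metric | Dimension | $\log R(\epsilon)$ |
|---|---|---|
| $W_p$, $1\le p\le2$ | $d=1$ | $O(\log(1/\epsilon))$ |
| $W_p$, $2<p<\infty$ | $d=1$ | $\epsilon^{-(p-2)/(2p+2)+o(1)}$ |
| $W_p$, $1\le p<\infty$ | $d\ge2$ | between $\epsilon^{-\alpha_d+o(1)}$ and $\epsilon^{-d+o(1)}$ |
| Hausdorff | $d\ge1$ | $\epsilon^{-d/2+o(1)}$ |

Thus Wasserstein medians admit a latent dimension that is polynomial in $1/\epsilon$ and independent of $m$ **exactly when $d=1$ and $p\le2$**. The table also bounds the embedding dimension of two-tower models with an inner-product readout. Proofs omitted from the main text are in Appendix B.

**Related work.** Lower bounds on the latent dimension of sum pooling were proved by Wagstaff et al. (2022) and by Syed, Nambiar and Siegel (2026). They concern universality, so the hard function is chosen for the purpose. We study one fixed geometric function at a prescribed accuracy.

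The non-embeddability theorems of Naor and Schechtman (2007) and Gartland et al. (2026) bound multiplicative distortion into $L_1$, rather than dimension at additive error. The closest rank bound we know is due to Jayaram (2026). For the Chamfer similarity of sets of $N\ge\epsilon^{-2}$ vectors he obtains $(\epsilon^2N)^{\Omega(1/\epsilon)}$, using ambient dimension $2N$. In our setting the ambient dimension is fixed.

Lower bounds on communication do not imply lower bounds on approximate rank (Chattopadhyay, Mande and Sherif, 2020). The difference already appears for $W_1$ on the line. There, accuracy $\epsilon$ recovers the exact Hamming distance of strings of length $\Omega(\epsilon^{-1/2})$, yet $\log R(\epsilon)$ is logarithmic.

Our proofs use several earlier ideas.

- Lemma 3.1 combines the halving argument of Hobby and Rice (1965) with the binary rounding of Lovász, Spencer and Vesztergombi (1986).
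- Lemma 3.3 is a weighted form of the pattern matrix method (Sherstov, 2011).
- The networks of Section 3.2 are inspired by the classical query lower bound for matching size of Behnezhad, Roghani and Rubinstein (2023). Our hubs play the role of their "delusive vertices". We replace their coupling argument by exact moment matching.
- Treating the number of components as a polynomial variable follows Aaronson and Shi (2004) and Ambainis, Childs and Liu (2011). Extrapolating such a variable to zero follows Zhandry (2012).
- The hard instance on the line is the gap-$\ell_\infty$ problem of Saks and Sun (2002).

## 2 Preliminaries

**Point sets.** Fix $d$ and $1\le p<\infty$. Constants may depend on both, and asymptotics refer to $\epsilon\to0$. The *Wasserstein space* is the set of probability measures on $[0,1]^d$ with the metric $W_p$ for the Euclidean ground distance. It is compact and path-connected, with diameter $\sqrt d$. Round locations to a grid of spacing $\Theta(\epsilon)$ and weights to multiples of $\epsilon^{O(1)}$. This gives an $\epsilon$-net $\mathcal N$ of weighted point sets with
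$$\log|\mathcal N|=O(\epsilon^{-d}\log(1/\epsilon)).\tag{1}$$

**Approximate rank.** A *kernel* is a real function of two arguments. It has rank at most $R$ if it equals $\langle u(A),v(B)\rangle$ for some maps $u,v$ into $\mathbb R^R$, which need not be continuous. Thus $R(\epsilon)$ is the least rank of a kernel uniformly within $\epsilon$ of $d_{\mathcal X}$.

If $\mathcal N$ is an $\epsilon$-net, then $R(\epsilon)\le|\mathcal N|$, and an approximation on $\mathcal N\times\mathcal N$ extends to $\mathcal X\times\mathcal X$ with extra error $2\epsilon$. In particular, our results also hold for weighted point sets with at most $N$ points, for any $N\ge C\epsilon^{-d}$.

**Polynomials.** We use four standard facts. Here $Q$ has degree at most $D$ and $I$ is an interval.

- **(P1)** Chebyshev's extremal inequality gives $|Q(x)|\le\exp(2D^2\,\mathrm{dist}(x,I)/|I|)\max_I|Q|$ for real $x$.
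- **(P2)** Markov's inequality gives $\max_I|Q'|\le2D^2\max_I|Q|/|I|$. Consequently, if $|Q|\le B$ at $0,1,\dots,\ell$ and $2D^2\le\ell$, then $|Q(1)-Q(0)|\le4BD^2/\ell$.
- **(P3)** For $B\ge2$ there is a polynomial $P_B\ge0$ with $P_B(0)=1$, $P_B\le1$ on $[0,B]$ and $P_B\le\frac13$ on $[1,B]$. It has degree $O(\sqrt B)$ and absolute coefficient sum $e^{O(\sqrt B)}$. One takes the normalized square of the Chebyshev polynomial of degree $\lceil2\sqrt B\rceil$ for $[1,B]$.
- **(P4)** A polynomial within $\frac13$ of majority on $\{0,1\}^M$ has degree $\Omega(M)$. For AND the bound is $\Omega(\sqrt M)$ (Paturi, 1992).

## 3 Learning medians of point sets

We first reduce the latent dimension to the approximate rank, and then bound the rank for point sets.

### 3.1 A general framework for medians in metric spaces

Let $\mathcal X$ be compact and path-connected, with diameter $\Delta>0$. To defeat an arbitrary decoder $\rho$, we need two unweighted collections with exactly the same latent vector. The following lemma repairs rounding errors using few extra elements, however irregular $\phi$ is.

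**Lemma 3.1.** *Let $\phi:\mathcal X\to\mathbb R^t$ be continuous and let $S=\{\phi(P)-\phi(Q):P,Q\in\mathcal X\}$. If $s_1,\dots,s_n\in S$ and $c_1,\dots,c_n\in[-1,1]$, then $\sum_kc_ks_k$ is a sum of $n+t$ elements of $S$.*

**Theorem 3.2.** *For all $m$ and $\epsilon>0$,*
$$\min\{R(6\epsilon),\ \epsilon m/(3\Delta)\}-2\le t(m,\epsilon)\le R(\epsilon/3).$$

*Proof.* For the upper bound, let $\langle u,v\rangle$ approximate $d_{\mathcal X}$ within $\epsilon/3$. Cover $\mathcal X$ by finitely many open $\epsilon/3$-balls with centers $C_k$, and take a subordinate partition of unity $\lambda_k$. Put
$$\phi=\sum_k\lambda_k\,u(C_k),\qquad\rho(z)=\min_k\langle z,v(C_k)\rangle/m.$$
Then $\langle\phi(A),v(B)\rangle$ is within $2\epsilon/3$ of $d_{\mathcal X}(A,B)$. Restricting the median to the centers costs at most $\epsilon/3$ more.

For the lower bound, suppose that $\phi,\rho$ achieve error $\epsilon$ with $t+2<\min\{R(6\epsilon),\epsilon m/(3\Delta)\}$. This forces $6\epsilon<\Delta$. Since $t+1<R(6\epsilon)$, some function $d_{\mathcal X}(\cdot,B)$ is farther than $6\epsilon$ from $\mathrm{span}(1,\phi_1,\dots,\phi_t)$ in the uniform norm. The Hahn–Banach and Carathéodory theorems give $n=t+3$ points $C_k$ and reals $\sigma_k$ with
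$$\sum_k|\sigma_k|=1,\qquad\sum_k\sigma_k=0,\qquad\sum_k\sigma_k\phi(C_k)=0,\qquad\sum_k\sigma_kd_{\mathcal X}(C_k,B)>6\epsilon .$$
Round $m\sigma_k/2$ toward zero to an integer $z_k$. By Lemma 3.1, applied to the rounding errors, there are points $P_l,Q_l$ with
$$\sum_kz_k\big(\phi(C_k)-\phi(B)\big)+\sum_{l=1}^{n+t}\big(\phi(P_l)-\phi(Q_l)\big)=0.\tag{2}$$

Form one collection from $\max(z_k,0)$ copies of each $C_k$ and the points $P_l$. Form another from $\max(-z_k,0)$ copies of each $C_k$ and the points $Q_l$. Each has at most $m/4+n+t\le m/2$ elements. Pad both to size $m$ with copies of $B$. By (2), they have the same latent vector.

At least half of each collection equals $B$, so the triangle inequality shows that $B$ is a median of both. Their median costs therefore differ by at least
$$\frac12\sum_k\sigma_kd_{\mathcal X}(C_k,B)-\frac{(2n+t)\Delta}m>3\epsilon-\epsilon=2\epsilon .$$
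No value of $\rho$ is within $\epsilon$ of both. ∎

All our rank lower bounds use the next lemma. Finite sets carry their uniform probability measures. For a matrix $T$, let $\|T\|$ be the $L^2$ operator norm of $g\mapsto\mathbb E_y\,T(\cdot,y)g(y)$.

**Lemma 3.3.** *Let $K(x,y)$ have rank at most $R$ and satisfy $|K|\le\kappa$, where $x=(x_j)_j$ and $y=(y_j)_j$ range over finite product sets. Let $T_j(x_j,y_j)$ be complex matrices with zero row and column means and $\|T_j\|\le\beta$. Put $\Phi_J=\mathbb E[K\prod_{j\in J}T_j]$. Then*
$$\sum_J\beta^{-|J|}|\Phi_J|\le\kappa\sqrt R .$$

Write $\Phi=\sum_J\Phi_J$ and $\Phi_{\le D}=\sum_{|J|\le D}\Phi_J$. If every $1+T_j$ is nonnegative, then $\Phi$ is the expectation of $K$ when the pairs $(x_j,y_j)$ are independent with densities $1+T_j$. For $\beta<1$ the lemma gives
$$|\Phi-\Phi_{\le D}|\le\kappa\sqrt R\,\beta^{D+1}.\tag{3}$$

### 3.2 Wasserstein medians in two or more dimensions

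**Theorem 3.4.** *For $d\ge2$ and $1\le p<\infty$, the Wasserstein space satisfies*
$$\epsilon^{-\alpha_d+o(1)}\le\log R(\epsilon)\le O(\epsilon^{-d}\log(1/\epsilon)).$$

The upper bound follows from (1), and the exponent $\frac12$ comes from a planar construction in Appendix B.6. Here we prove the exponent $(d-12)/18$. We encode a flow network by two point sets, and then construct two random networks that have different flows but the same expected weight on every small forest.

**Set up.** Assume $d\ge13$ and let $s=\lfloor(d-1)/3\rfloor$. Fix an integer $h$ so large that $r=\lfloor((s-3)h-25)/3\rfloor\ge7$. Constants in this construction may depend on $h$. For an integer $k\to\infty$, put
$$n=2k^{(s-1)h-5},\qquad M=k^5n,\qquad\nu=k^{-6},\qquad L=\lceil\log n\rceil^r,\qquad g=k^{-2h-6}.$$

A *network* has levels $V_0,\dots,V_r$ of $n$ vertices each, and $M$ labelled edges from $V_{i-1}$ to $V_i$ for each $1\le i\le r$. A fixed half of $V_0$ consists of *sources*, the vertices of $V_r$ are *sinks*, and all other vertices are *inner*. A network is specified by its list $x$ of tails and its list $y$ of heads.

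**From networks to point sets.** Give all sources the common name $*$. Assign unit vectors $z_*,z_v,z_e\in\mathbb R^s$ to $*$, to the other vertices, and to the edge labels. There are $O(k^{(s-1)h})$ of them, so their pairwise distances can be made at least $\delta=\Omega(k^{-h})$. Define two weighted point sets in $[-1,1]^{3s+1}$.

| Set | Point | Mass |
|---|---|---|
| $A(x)$ | $a_v=(z_v,z_v,0,0)$ | $L$ for inner $v$; $1$ for sinks |
| $A(x)$ | $a_e=(z_{\mathrm{tail}(e)},0,z_e,0)$ | $L$ |
| $B(y)$ | $b_v=(z_v,0,0,1)$ | $L$ for inner $v$; $n$ for $v=*$ |
| $B(y)$ | $b_e=(0,z_{\mathrm{head}(e)},z_e,0)$ | $L$ |

The two total masses are equal and at most $3rLM$. Let $W(x,y)$ be the $W_p$ distance after normalizing them to one.

Every squared distance between the two sets has the form $2+|z-z'|^2$ for two of the chosen vectors. The distance is exactly $\sqrt2$ for the *tight* pairs
$$a_vb_v,\qquad a_eb_e,\qquad a_eb_{\mathrm{tail}(e)},\qquad a_{\mathrm{head}(e)}b_e .$$
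For all other pairs it lies in $[\sqrt2+\delta^2/4,\sqrt6]$.

**Random networks.** We use two distributions that low moments cannot distinguish.

**Lemma 3.5.** *For large $k$ there are probability measures $\pi_0,\pi_1$ on $[0,\frac12]$ with equal moments up to order $k+1$, such that $\pi_0(\{0\})\ge1-1/k$ and $\pi_1$ is supported in $[k^{-4},\frac12]$.*

Fix $\tau\in\{0,1\}$ and an integer $1\le\ell\le\ell_*:=k^{2r+2h+7}$. Each $v\in V_i$ receives hidden data, independently of the other vertices.

- It has bits $\xi_0(v),\dots,\xi_i(v)$. On $V_0$, the bit $\xi_0$ is the indicator of the sources. On $V_r$, the bit $\xi_r$ equals $\tau$. All other bits are fair and independent.
- If $i\ge1$, it has a number $\theta_v$ drawn from $\pi_{\xi_i(v)}$.
- It has an independent uniform color $c(v)\in[\ell]$.

For $u\in V_{i-1}$ and $v\in V_i$, define
$$w(u,v)=2^i\cdot\mathbf 1[\xi_j(u)=\xi_j(v)\text{ for all }j\le i-2]\cdot\begin{cases}1-\theta_v&\text{if }\xi_{i-1}(u)=\xi_{i-1}(v),\\ \theta_v&\text{otherwise,}\end{cases}$$
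and $w^\ell(u,v)=\ell\,\mathbf 1[c(u)=c(v)]\,w(u,v)$.

A *class* consists of the vertices of one level with given bits and color. Let $\mathcal G$ be the event that every class size is within a factor $1\pm\nu$ of its expectation and every row mean of $w^\ell$ is within $\nu$ of $1$. The first condition puts the column means within $\nu$ of $1$ as well.

Given the data of $u$, the entries of row $u$ are independent, lie in $[0,2^r\ell]$ and have mean $1$. Every class that can occur has expected size at least $n/(2^r\ell)$. Since $\nu^2n/\ell_*\ge k^{r+1}$, Chernoff bounds give
$$\Pr[\mathcal G^c]\le\exp(-\Omega(k^{r+1})).\tag{4}$$

On each $V_{i-1}\times V_i$, center $w^\ell$ by subtracting its row and column means and adding its overall mean. Let $T$ be $1-4\nu$ times the result. Centering does not increase the operator norm, so $\|T\|\le2^r\ell$ always. On $\mathcal G$, the bounds on the means and the Schur test give
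$$0\le1+T-(1-4\nu)w^\ell\le7\nu,\qquad\|T\|\le(1-4\nu)(1+\nu)\le1-3\nu.\tag{5}$$
On $\mathcal G$, draw the (tail, head) pairs of all edges independently with density $1+T$.

**Lemma 3.6.** *Let $\ell=1$ and condition on $\mathcal G$. If $\tau=1$, then $W=\sqrt2$ with probability $1-k^{-\omega(1)}$. If $\tau=0$, then $W\ge\sqrt2+g$ with probability $1-o(1)$.*

**Lemma 3.7.** *Let $H$ be a forest with fewer than $k^r$ edges, each joining consecutive levels. Then $\mathbb E\prod_{uv\in H}w(u,v)$ does not depend on $\tau$.*

*Proof of Theorem 3.4.* Suppose that $R:=R(g/20)\le\exp(k^{r-6})$. Rescaling the cube gives a kernel $K(x,y)$ of rank at most $R$ within $g/10$ of $W$. In particular $|K|\le3$. Apply Lemma 3.3 with one coordinate per edge, let $D=k^r-1$, and put
$$F_\tau(\ell)=\mathbb E\,\Phi_{\le D}.$$
This expectation is over the hidden data, without conditioning on $\mathcal G$.

The quantity $\Phi_{\le D}$ is a polynomial of degree at most $D$ in the entries of $w^\ell$, with coefficients independent of $\ell$ and $\tau$. Each monomial corresponds to a multigraph $H$. Averaging over the colors gives
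$$\mathbb E\prod_{uv\in H}w^\ell(u,v)=\ell^{\,|E(H)|-|V(H)|+\mathrm{comp}(H)}\ \mathbb E\prod_{uv\in H}w(u,v),$$
where $\mathrm{comp}(H)$ counts components. The exponent lies between $0$ and $D$, and it vanishes only for forests without repeated edges. Hence $F=F_0-F_1$ is a polynomial in $\ell$ of degree at most $D$, and Lemma 3.7 gives $F(0)=0$.

On $\mathcal G$, (3) and (5) give
$$|\Phi-\Phi_{\le D}|\le3\sqrt R\exp(-3k^{r-6})=o(g).$$
Off $\mathcal G$, Lemma 3.3 gives $|\Phi_{\le D}|\le3\sqrt R(2^r\ell)^D=\exp(O(k^r\log k))$. By (4), this contributes $o(g)$ to the expectation. Therefore
$$F_\tau(\ell)=\mathbb E[K\mid\mathcal G]+o(g)$$
uniformly for integers $1\le\ell\le\ell_*$, and $|F|\le7$ at these integers.

Since $W\ge\sqrt2$ always, Lemma 3.6 gives $F(1)\ge g/2$. On the other hand, (P2) gives $F(1)\le28D^2/\ell_*\le28g/k$. This is a contradiction for large $k$.

Thus $\log R(k^{-2h-6}/20)>k^{r-6}$ for all large $k$. By monotonicity of $R$,
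$$\liminf_{\epsilon\to0}\frac{\log\log R(\epsilon)}{\log(1/\epsilon)}\ge\frac{r-6}{2h+6}.$$
As $h\to\infty$, the right side tends to $(s-3)/6\ge(d-12)/18$. ∎

### 3.3 Wasserstein medians on the line

On the line, $W_p$ is the $L^p$ distance between quantile functions. Although this formula holds for every $p$, the rank changes character at $p=2$.

**Theorem 3.8.** *Let $d=1$. If $1\le p\le2$, then $R(\epsilon)=O(\epsilon^{-3}\log(1/\epsilon))$. If $2<p<\infty$, then*
$$\Omega\big(\epsilon^{-\frac{p-2}{2p+2}}\big)\le\log R(\epsilon)\le\epsilon^{-\frac{p-2}{2p+2}}\log^{O(1)}(1/\epsilon).$$

Theorems 3.2, 3.4 and 3.8 together answer our question.

**Corollary 3.9.** *For $p$-Wasserstein medians on $[0,1]^d$, the quantity $\sup_mt(m,\epsilon)$ is polynomial in $1/\epsilon$ if and only if $d=1$ and $p\le2$. For $d\ge2$ it equals $\exp(\epsilon^{-\Theta(d)})$, and*
$$t(m,\epsilon)\ge\frac{\epsilon m}{3\sqrt d}-2\qquad\text{for all }m\le\exp(\epsilon^{-\alpha_d+o(1)}).$$

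## 4 Concluding Remarks

The two sums in an SFGI network behave very differently. Making the inner sum independent of its number of terms costs $O(\epsilon^{-d})$ coordinates. For the median with $d\ge2$, doing the same for the outer sum costs $\exp(\epsilon^{-\Theta(d)})$. Until $m$ is that large, the linear growth in $t=2am+1$ cannot be avoided.

We have determined the exact exponent on the line and for the Hausdorff distance. For $W_p$ with $d\ge2$ we have determined it only up to a constant factor, and closing the gap between $\alpha_d$ and $d$ remains open. Our upper bounds concern the latent dimension alone and do not control the number of parameters in $\phi$ or $\rho$.

## A Hausdorff medians

We first record the Boolean case of Lemma 3.3, which is essentially Sherstov's theorem. Let $u_j\in\{\pm1\}^2$ and $v_j\in\{(\pm1,0),(0,\pm1)\}$ for $j\le M$, and put $z_j=\mathbf 1[\langle u_j,v_j\rangle=1]$.

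**Lemma A.1.** *Suppose that $\mathcal X$ has diameter $O(1)$ and contains points with $d_{\mathcal X}(A_u,B_v)=F(z)$ for all $u,v$. Then $F$ is within $2\epsilon$ on $\{0,1\}^M$ of a polynomial of degree $O(\log(2+R(\epsilon)/\epsilon))$.*

*Proof.* Given $z$, take $T_j=(2z_j-1)\langle u_j,v_j\rangle$. This matrix has zero row and column means and norm $2^{-1/2}$. The density $1+T_j$ is supported on the pairs that produce $z_j$. For a kernel within $\epsilon$ of the metric we therefore have $|\Phi-F(z)|\le\epsilon$. Since $\Phi_{\le D}$ has degree at most $D$ in $z$, the claim follows from (3). ∎

The nonempty compact subsets of $[0,1]^d$ form a compact path-connected space under the Hausdorff distance $d_H$, so Theorem 3.2 applies to them.

**Theorem A.2.** *For the Hausdorff distance and every $d\ge1$,*
$$\Omega(\epsilon^{-d/2})\le\log R(\epsilon)\le O(\epsilon^{-d/2}\log^2(1/\epsilon)).$$

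*Proof.* Let $\eta=6\epsilon$. Choose $2M=\Theta(\epsilon^{-d})$ points at distance at least $10\eta$ from each other and from the boundary. Represent $\xi\in\{-1,0,1\}^{2M}$ by shifting the $i$th point by $\eta\xi_i$ along the first axis. Then
$$d_H(A_u,B_v)=\eta\|u-v\|_\infty=\eta\,(2-\mathrm{AND}(z)).$$
Lemma A.1 and (P4) give the lower bound.

For the upper bound it suffices to treat subsets of a grid with $a=O(\epsilon^{-d})$ points. Let $N_r(A,B)$ count the points of $A$ farther than $r$ from $B$, plus the points of $B$ farther than $r$ from $A$. This kernel has rank at most $2a$ and takes values in $\{0,\dots,2a\}$. It vanishes exactly when $d_H\le r$.

By (P3), the kernel $P_{2a}(N_r)^{\lceil\log(1/\epsilon)\rceil}$ is within $\epsilon$ of $\mathbf 1[d_H\le r]$. Its rank is at most $(2a+1)^{O(\sqrt a\log(1/\epsilon))}$. Finally, $\epsilon\sum_{0\le j\le\sqrt d/\epsilon}\mathbf 1[d_H>j\epsilon]$ is within $\epsilon$ of $d_H$. Substituting the approximations gives total error $O(\epsilon)$, and we rescale $\epsilon$. ∎

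## B Extra proofs

### B.1 Proof of Lemma 3.1

Let $S_k$ be the set of sums of $k$ elements of $S$. These sets are compact and symmetric, and they increase with $k$. We claim that $\frac12S_k\subseteq S_{\lfloor(k+t)/2\rfloor}$.

Given $w=\sum_{i\le k}(\phi(P_i)-\phi(Q_i))$, join each $Q_i$ to $P_i$ by a path. Concatenate translates of the images under $\phi$. This gives a curve $\Gamma:[0,1]\to\mathbb R^t$ with $k$ pieces and total increment $w$. Every increment within one piece belongs to $S$.

For a unit vector $x\in\mathbb R^{t+1}$, cut $[0,1]$ into consecutive intervals of lengths $x_0^2,\dots,x_t^2$, and add the increments of $\Gamma$ with the signs of the $x_j$. This defines a continuous odd map into $\mathbb R^t$, which has a zero by the Borsuk–Ulam theorem. At that zero, the increments of each sign sum to $w/2$. The cuts leave at most $k+t$ subpieces, and one sign has at most half of them. This proves the claim.

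By symmetry and compactness, it suffices to treat dyadic $c_k\in[0,1)$. We induct on the number of binary digits. Write $2c_k=b_k+c_k'$, where $b_k\in\{0,1\}$ and $c_k'\in[0,1)$ has one digit fewer. Then
$$\sum_kc_ks_k=\tfrac12\Big(\sum_kb_ks_k+\sum_kc_k's_k\Big)\in\tfrac12S_{2n+t}\subseteq S_{n+t}.\qquad∎$$

### B.2 Proof of Lemma 3.3

Take a singular value decomposition $K=\sum_is_if_i(x)g_i(y)$ with $\|f_i\|_2=\|g_i\|_2=1$. Then $\sum_is_i\le\sqrt R\,\|K\|_2\le\kappa\sqrt R$.

Let $f=\sum_Jf^J$ be the orthogonal decomposition in which $f^J$ depends only on the coordinates in $J$ and has mean zero in each of them. Since each $T_j$ has zero row and column means,
$$\Phi_J=\sum_is_i\,\mathbb E\Big[f_i^J\cdot\Big(\bigotimes_{j\in J}T_j\Big)g_i^J\Big].$$
Hence $\beta^{-|J|}|\Phi_J|\le\sum_is_i\|f_i^J\|_2\|g_i^J\|_2$. Sum over $J$ and apply the Cauchy–Schwarz inequality. ∎

### B.3 Proof of Lemma 3.5

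Let $I=[k^{-4},\frac12]$. For large $k$, (P1) gives $|Q(0)|\le(1+1/k)\max_I|Q|$ whenever $\deg Q\le k+1$. By the Hahn–Banach theorem, some signed measure $\sigma=\sigma^+-\sigma^-$ on $I$ of total variation at most $1+1/k$ satisfies $\int Q\,d\sigma=Q(0)$ for all such $Q$. Take
$$\pi_1=\frac{\sigma^+}{\sigma^+(I)},\qquad\pi_0=\frac{\delta_0+\sigma^-}{\sigma^+(I)}.\qquad∎$$

### B.4 Proof of Lemma 3.6

Call a vertex *dead* if all its bits are zero, and *live* otherwise. The live vertices of $V_0$ are the sources.

*The case $\tau=1$.* Fix hidden data in $\mathcal G$. All sinks are live. Let $v\in V_i$ be live, with $i\ge1$. We claim that some live class of $V_{i-1}$ has $w(\cdot,v)\ge2^ik^{-4}$. If $(\xi_0(v),\dots,\xi_{i-1}(v))\ne0$, take the class with these bits and use $1-\theta_v\ge\frac12$. Otherwise $\xi_i(v)=1$, so $\theta_v\ge k^{-4}$, and we take the class $(0,\dots,0,1)$.

By (5), each edge into $V_i$ has head $v$ and a live tail with probability at least $k^{-4}/(2n)$. Hence, except with probability $rne^{-k/2}$, every live vertex above level $0$ has such an edge. Call the tail of the first one its *parent*.

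Condition on all heads and on which edges have live tails. The parents are then independent. Since $T(u,v)$ depends on $u$ only through its class, each parent takes any given value with probability at most $2^{r+1}/n$. So the number of children of a vertex is a sum of independent indicators with mean at most $2^{r+1}$. It exceeds $\log n$ with probability at most $(e2^{r+1}/\log n)^{\log n}=n^{-\omega(1)}$.

Suppose that no vertex has more than $\log n$ children. Send one unit of flow to each sink along its chain of parents. The flows $f(e)$ and $f(v)$ through edges and inner vertices are at most $L$. Transport

- mass $f(e)$ along each of $a_eb_{\mathrm{tail}(e)}$ and $a_{\mathrm{head}(e)}b_e$;
- mass $L-f(e)$ along $a_eb_e$;
- mass $L-f(v)$ along $a_vb_v$.

This plan has the correct marginals and uses only tight pairs. Hence $W=\sqrt2$.

*The case $\tau=0$.* A *hub* is a dead vertex above level $0$ with $\theta_v\ne0$. An edge is *stray* if $w$ vanishes on its endpoints. By Lemma 3.5 and (5), the expected number of hubs and stray edges is $O(n/k)$. With probability $1-o(1)$ there are at most $n/\sqrt k$ of them in total.

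Let $Z$ be the set of dead vertices that are not hubs. A non-stray edge with head in $Z$ has a dead tail. Let $Y$ consist of the points $a_v$ for $v\in Z$ and the points $a_e$ for non-stray edges with head in $Z$. Every tight partner of a point of $Y$ is one of the following:

- $b_v$ for an inner vertex $v\in Z$;
- $b_e$ for an edge with head in $Z$;
- $b_u$ for a hub $u$.

There are at least $(1-\nu)2^{-r}n$ dead sinks. So the mass of $Y$ exceeds the mass of its tight partners by at least
$$(1-\nu)2^{-r}n-(L+1)n/\sqrt k\ge2^{-r-1}n.$$
Every plan moves at least this much mass along non-tight pairs. Since $W_p\ge W_1$,
$$W\ge\sqrt2+\frac{2^{-r-1}n}{3rLM}\cdot\frac{\delta^2}4=\sqrt2+\Omega(k^{-2h-5}/L)\ge\sqrt2+g.\qquad∎$$

### B.5 Proof of Lemma 3.7

Discard isolated vertices. Let $U_0$ be the set of level-$0$ vertices of $H$, so that $|U_0|<k^r$. Let $H_i$ be the subforest induced by the levels $i,\dots,r$.

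Temporarily make the bits on $U_0$ fair and independent, and multiply the law of the bits and the numbers $\theta_v$ by $\prod_{uv\in H}w(u,v)$. The result is the law of the following process. Start with $\xi_r=\tau$ on level $r$, and for $i=r,\dots,1$ perform two steps.

1. Draw $\theta_v\sim\pi_{\xi_i(v)}$ independently for the vertices of level $i$.
2. Generate $\xi_{i-1}$ on each component of $H_{i-1}$ from a fair bit at one vertex. Across an edge from level $i-1$ to $v\in V_i$, flip the bit independently with probability $\theta_v$. Across all other edges, copy it.

Indeed, the density of step 2 relative to independent fair bits is the product, over the edges, of twice the transition probability. Multiplying these densities over $i$ gives $\prod w(u,v)$.

The expectation in the lemma is therefore $2^{|U_0|}$ times the probability that this process produces the prescribed bits on $U_0$. It remains to show that the law of $\xi_0|_{U_0}$ does not depend on $\tau$.

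Given $U_{i-1}$, let $H'$ be the union of the paths in $H_{i-1}$ that join vertices of $U_{i-1}$. Let $U_i$ consist of the level-$i$ vertices with degree at least $k+2$ in $H'$. All leaves of $H'$ belong to $U_{i-1}$, and a forest has at least $\sum_v\max(\deg v-2,0)$ leaves. Hence $|U_i|\le|U_{i-1}|/k$, and $U_r$ is empty.

Given everything drawn before step 2 of round $i$, the probability of any pattern of $\xi_{i-1}|_{U_{i-1}}$ is a fixed multilinear function of the flip probabilities on the edges of $H'$. It has degree at most $k+1$ in each $\theta_v$ with $v\notin U_i$. By Lemma 3.5, its average over step 1 depends only on $\xi_i|_{U_i}$.

Thus the law of $\xi_{i-1}|_{U_{i-1}}$ is obtained from the law of $\xi_i|_{U_i}$ by a rule that does not involve $\tau$. Since $U_r$ is empty, the lemma follows. ∎

### B.6 The planar lower bound in Theorem 3.4

We show that $\log R(\epsilon)=\Omega(\epsilon^{-1/2})$ for $d\ge2$. We work in $[-2,2]^2$ and rescale at the end.

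Choose $\xi>0$ with $(\pi^2+\xi^2)^{p/2}=\pi^p+\frac14$. For $x,y\in\{0,1\}^{\mathbb Z_n}$, place $a_i$ at angle $2\pi i/n$ and radius $1+\xi x_i/n$. Place $b_i$ at angle $(2i+1)\pi/n$ and radius $1+\xi y_i/n$. Give both sets uniform weights, and call $(n|a-b|)^p$ the *cost* of a pair.

Neighbors on the cycle with bits $x,y$ have a cost of the form $c_0+c_1(x+y)-\lambda xy$. As $n\to\infty$, this cost tends to $\pi^p+\frac14\mathbf 1[x\ne y]$, so $\lambda\to\frac12$. For large $n$, all neighbor costs lie in
$$[c_-,c_+]=[\pi^p-\tfrac18,\ \pi^p+\tfrac38]\subset[3,4^p].$$

We claim that one of the matchings $\{a_ib_i\}$ and $\{b_ia_{i+1}\}$ is optimal. Take any perfect matching. A pair that is $j\ge3$ steps apart along the shorter arc costs at least $(2j)^p\ge c_++j/2$. Replace it by the alternating signed sum of the $j$ neighbor pairs on that arc, which costs at most $c_++j/4$. This preserves the marginals. Doing so for all such pairs saves at least $\Sigma/4$, where $\Sigma$ is the sum of their values of $j$.

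The resulting signed plan has a common weight $\zeta$ on the pairs $a_ib_i$ and weight $1-\zeta$ on the pairs $b_ia_{i+1}$. Its negative mass is $n\cdot\mathrm{dist}(\zeta,[0,1])\le\Sigma/2$. The two neighbor matchings differ in cost by at most $n/2$, so the signed plan undercuts the cheaper one by at most $\Sigma/4$. This proves the claim.

Now let $M$ be even, let $n=10M$, and take $u,v,z$ as in Appendix A. Divide the positions $2,4,\dots,8M$ into $M$ blocks of four, each indexed by $\{\pm1\}^2$. In block $j$, let $x$ indicate $u_j$, and let $y$ indicate the two vectors whose inner product with $v_j$ is $1$. Also set $y_i=x_{i+1}=1$ for $i=8M+2,8M+4,\dots,9M$. Set all other bits to zero.

The Hamming weights of $x$ and $y$ are then constant, while $\sum_ix_iy_i=|z|$ and $\sum_iy_ix_{i+1}=M/2$. Hence $W_p=F(|z|)$, where
$$F(l)=\frac1n\Big(C_n-\frac\lambda n\max\{l,M/2\}\Big)^{1/p}$$
and the expression in parentheses lies in $[c_-,c_+]$.

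Put $\eta=\lambda c_+^{1/p-1}/(pn^2)$. The difference $F(l)-F(l+1)$ is zero for $l<M/2$. For $l\ge M/2$ it lies in $[\eta,7\eta/6]$, by the mean value theorem and $c_+/c_-\le7/6$. So if a polynomial $P(z)$ is within $\eta/12$ of $F(|z|)$, then $(P(z',0)-P(z',1))/\eta$ is within $\frac13$ of majority on $M-1$ bits. Lemma A.1 and (P4) give $\log R(\eta/96)=\Omega(M)$. Since $\eta=\Theta(M^{-2})$, the bound follows. ∎

### B.7 The lower bound in Theorem 3.8

Let $p>2$. For a large integer $h$, put $M=\lceil h^p\rceil$, $\epsilon=1/(Mh)$ and $R=R(\epsilon)$. For $x\in\{0,\dots,h-1\}^M$, let $A_x$ be uniform on the points $(j-1+x_j/h)/M$. Then
$$W_p(A_x,A_y)/\epsilon=\Big(\frac1M\sum_j|x_j-y_j|^p\Big)^{1/p}.\tag{6}$$

Consider the walk on the path $\{0,\dots,h-1\}$ that moves to each neighbor with probability $\frac14$ and otherwise stays in place. Let $1+T^0$ be the joint density of a uniform point and its successor. Then $\|T^0\|=\cos^2(\pi/2h)\le1-h^{-2}$.

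Take $T_j=(1-\lambda/M)T^0$ for all $j$. For $0\le\lambda\le M$, this resamples each $y_j$ uniformly with probability $\lambda/M$. Let $G(\lambda)$ be the resulting expectation of (6). Jensen's inequality gives $0\le G(\lambda)\le(1+\lambda)^{1/p}\le\sqrt{1+\lambda}$.

Independently for each $j$, we have $|x_j-y_j|\ge h/4$ with probability at least $\lambda/(4M)$. For $\lambda\ge32$, Chebyshev's variance bound gives at least $\lambda/8$ such coordinates with probability at least $\frac12$. Thus $G(\lambda)\ge\frac18(\lambda/16)^{1/p}$, and $G(\lambda_0)\ge6$ for the constant $\lambda_0=16\cdot48^p$.

Apply Lemma 3.3 to a kernel of rank $R$ within $\epsilon$ of $W_p$. The polynomial $\Phi(\lambda)/\epsilon$ is within $1$ of $G$ on $[0,M]$. Put $\Lambda=M/(2h^2)$. For complex $|\lambda|\le2\Lambda$ we have $\|T_j\|\le1$, so $|\Phi(\lambda)|/\epsilon\le2\sqrt R/\epsilon$. By Cauchy's estimates, the Taylor polynomial $P$ of $\Phi/\epsilon$ of degree $D=\lceil\log_2(2\sqrt R/\epsilon)\rceil$ is within $2$ of $G$ on $[0,\Lambda]$.

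Let $Q(\lambda)=(P(\lambda)-P(0))/\lambda$. Then $Q(\lambda_0)\ge1/\lambda_0$, while $|Q(\lambda)|\le6/\sqrt\lambda\le1/(2\lambda_0)$ on $[144\lambda_0^2,\Lambda]$. By (P1),
$$D=\Omega(\sqrt\Lambda)=\Omega(h^{(p-2)/2}).$$
Since $\epsilon=\Theta(h^{-p-1})$, this proves the bound. ∎

### B.8 The upper bounds in Theorem 3.8

We may assume that $1/\epsilon$ is an integer. We work on the measures supported in $\epsilon\mathbb Z\cap[0,1]$ with weights in $2^{-J}\mathbb Z$, where $J=\lceil(p+1)\log_2(1/\epsilon)\rceil$. These form a $2\epsilon$-net $\mathcal N$ with $\log|\mathcal N|=O(J/\epsilon)$. Write $W=W_p(A,B)=\|Q^A-Q^B\|_p$, where $Q^A$ is the quantile function of $A$.

**The factorization norm.** For a kernel on $\mathcal N$, let $\gamma(K)$ be the infimum of $\max\|u\|\cdot\max\|v\|$ over Hilbert space factorizations $K=\langle u(A),v(B)\rangle$. This is a norm, it dominates $\max|K|$, and it is submultiplicative under pointwise products. We use three further standard facts.

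1. If $S$ is a squared Hilbert distance, then $\gamma(S)\le4\max S$ and $\gamma(e^{-S})\le1$.
2. If $f$ takes $q$ values, then $\psi(f(A),f(B))$ has norm at most $q^2\max|\psi|$.
3. By random projection, $K$ is within $\epsilon$ of a kernel of rank $O((1+\gamma(K)/\epsilon)^2\log|\mathcal N|)$; see Lee and Shraibman (2009).

For $p\le2$, the $L^p$ distance is a squared Hilbert distance (Schoenberg, 1938). Facts 1 and 3 give $R(\epsilon)=O(\epsilon^{-3}\log(1/\epsilon))$.

Now let $p>2$, and put
$$n=\epsilon^{-p/(p+1)},\qquad D=n^{1/2-1/p}=\epsilon^{-(p-2)/(2p+2)}.$$
Call $K$ *cheap* if $\log\gamma(K)\le DJ^{O(1)}$. By Fact 3, it suffices to approximate $W$ within $O(\epsilon)$ by a cheap kernel.

Let $\mathrm{Maj}_h(x)$ be the probability that most of $Ch$ independent coins of bias $x$ land heads, for a large constant $C$. This polynomial maps $[0,1]$ into itself, $[0,\frac13]$ into $[0,e^{-h}]$, and $[\frac23,1]$ into $[1-e^{-h},1]$. It satisfies $\gamma(\mathrm{Maj}_h(K))\le(2+\gamma(K))^{O(h)}$.

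**Step 1: a sparse decomposition.** Write $Q=\sum_{j=0}^JQ_j$ in Haar levels. Thus $Q_0$ is the mean, and $Q_j$ is the difference between the averages over dyadic intervals of lengths $2^{-j}$ and $2^{1-j}$. For $j\ge1$, the function $|Q_j|$ is constant on each interval of length $2^{1-j}$, and is at most the oscillation of $Q$ there. By monotonicity, these oscillations sum to at most $1$.

Define
$$\tilde Q_j=\mathrm{sign}(Q_j)\max(|Q_j|-1/n,0),\qquad z=Q^A-Q^B,\qquad z_j=\tilde Q^A_j-\tilde Q^B_j .$$
Let $v_j$ list the $2^j$ values of $z_j$, multiplied by $2^{-j/p}$. It has at most $4n$ nonzero entries. Thresholding is 1-Lipschitz, so
$$\|v_j\|_p=\|z_j\|_p\le2W,\qquad\|v_j\|_2\le4DW.$$
With $\mu=2(J+1)/n$ we have $|z|\le\mu+\sum_j|z_j|$ pointwise. Hence
$$W\le\|\min(|z|,\mu)\|_p+\sum_j\|v_j\|_p.\tag{7}$$

**Step 2: a test for each scale.** For $\varrho\ge\epsilon$, define
$$S=\frac{\|z\|_2^2+D^{-2}\sum_j\|v_j\|_2^2}{\varrho^2},\qquad U=\frac{\|\min(|z|,\mu)\|_p^p}{\varrho^p}+\sum_{j,i}\min\Big(\frac{|v_{j,i}|}\varrho,1\Big)^p .$$
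The kernel $S$ is a squared Hilbert distance. The functions $Q$ and $\tilde Q_j$ have $\epsilon^{-O(1)}$ possible values, so $\gamma(U)\le\epsilon^{-O(1)}$ by Fact 2. These kernels have three properties.

- If $W\le\varrho/J$, then $S$ and $U$ are $O(1/J)$.
- If $U<1$, then no entry of any $v_j$ is truncated, and (7) gives $W\le(J+2)\varrho$.
- Always $U\le((\mu/\epsilon)^{p-2}+D^2)S\le D^2J^{O(1)}S$, because $(n\epsilon)^{-(p-2)}=D^2$.

Choose $B=D^2J^{O(1)}$ so that $S\le2$ implies $U\le B$. Put
$$G_\varrho=\mathrm{Maj}_h(e^{-S})\,P_B(U),\qquad h=2+\lceil\log\gamma(P_B(U))\rceil\le DJ^{O(1)}.$$
This kernel is cheap and nonnegative. If $S>2$, then $G_\varrho\le e^{-2}$. If $S\le2$, then $G_\varrho\le P_B(U)\le1$. Also, (P2) gives $P_B(U)\ge1-O(U)$ for $U\le B$. So for small $\epsilon$, the kernel $G_\varrho$ takes values in $[0,1]$, and
$$G_\varrho\ge\tfrac23\ \text{ if }W\le\varrho/J,\qquad G_\varrho\le\tfrac13\ \text{ if }W>(J+2)\varrho .$$

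**Step 3: taking the $p$th root.** Fix $r\in[\epsilon,1/\epsilon]$. Let $E$ be a Taylor polynomial of $e^{-x}$ of degree $J^{O(1)}$, with error at most $\epsilon^2$ on $[0,J^{4p}]$. Fact 2 gives $\gamma(W^p)\le\epsilon^{-O(1)}$, so $\log\gamma(E(W^p/r^p))\le J^{O(1)}$. Choose $h'=J^{O(1)}$ with $e^{-h'}\gamma(E(W^p/r^p))\le\epsilon^2$.

The kernel $\mathrm{Maj}_{h'}(G_{J^2r})\,E(W^p/r^p)$ is cheap. It is within $O(\epsilon^2)$ of $e^{-(W/r)^p}$, as we check in three ranges.

- If $W\le Jr$, its first factor is within $\epsilon^2$ of $1$.
- If $Jr<W\le J^4r$, both $E(W^p/r^p)$ and the exponential are $O(\epsilon^2)$.
- If $W>J^4r$, its first factor is at most $e^{-h'}$.

Finally, we use the identity
$$\Gamma(1-1/p)\,W=\int_0^\infty\big(1-e^{-(W/r)^p}\big)\,dr .$$
Restricting the integral to $[\epsilon,1/\epsilon]$ changes it by $O(\epsilon)$. Replace the restricted integral by a fine Riemann sum and substitute the kernels above. The total error is $O(\epsilon)$. The result is cheap, because $\gamma$ is a norm and the weights of the sum total at most $1/\epsilon$. ∎
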